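# Provable Nonlinear Domain Generalization from Few Environments: A Sharp Stability Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain generalization algorithm should discard spurious features after seeing few training environments. Invariant-feature Subspace Recovery (ISR) of Wang et al. (2022) needs only two, but its guarantee assumes linear mixing and infinite data. We drop both assumptions, and suppose instead that the learner knows a local metric in which invariant and spurious directions are orthogonal. ISR then becomes a convex constraint: the gradient of the predictor must be orthogonal to the gradients of the domain classifiers. We determine how accurately this constraint has to hold. With $d_s$ spurious features and $E$ randomly perturbed environments, the critical accuracy is
$$d_s^{-\frac12\log_2\frac{\log d_s}{\log E}\ \pm\ O(1)}.$$
At finer accuracy, every smooth predictor is nearly invariant. At coarser accuracy, a predictor close to the ERM solution can be feasible. Consequently, for overlapping environments and a smooth model class of polynomial size, a constant number of environments suffices with $d^{O(\log\log d)}$ samples in latent dimension $d$. For any fixed $\delta>0$, $d_s^{\delta}$ environments suffice with polynomially many samples. Without the metric, every algorithm needs more than $d_s/2$ environments, even with infinite data.

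## 1 Introduction

Domain generalization seeks predictors that remain accurate in environments absent from the training data. A common strategy is to use only *invariant* features, whose relation to the label is the same everywhere, and to ignore *spurious* ones. Invariant Risk Minimization (IRM; Arjovsky et al., 2019) is the best-known method of this kind. Environments are scarce, so the main theoretical measure of such a method is its *environment complexity*, the number of training environments it requires.

Rosenfeld et al. (2021) showed that IRM needs more than $d_s$ environments in a linear Gaussian model with $d_s$ spurious features. Under nonlinear mixing they found a second problem: a predictor can have a tiny invariance penalty and still behave like empirical risk minimization (ERM) at test time. Chen et al. (2022) and Wang et al. (2022) solved the first problem. In particular, ISR-Cov recovers the invariant subspace from two environments. These guarantees are for linear mixing and infinite data, and Chen et al. ask about nonlinear models. There the second problem is unavoidable. Finite data enforce a constraint only approximately, and a flexible predictor can exploit the slack.

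In this work, we determine how much slack is allowed. We study ISR-Grad, a nonlinear form of ISR that uses a known local metric, and prove three results.

- **Stability (Theorem 1).** Let $r\approx\log_2(\log d_s/\log E)$. If the constraint holds to accuracy $d_s^{-r/2-O(1)}$, the predictor is nearly invariant. This holds for all smooth predictors simultaneously, for non-Gaussian features, and for every $E$ above an absolute constant.
- **Sharpness (Theorem 2).** At accuracy $d_s^{-r/2+O(1)}$ this conclusion fails. Thus squaring the number of environments gains one factor of $\sqrt{d_s}$ in tolerance, up to a bounded total error in the exponent.
- **Finite samples (Theorem 3).** ISR-Grad nearly attains the risk of the optimal invariant predictor in unseen environments from $d^{O(r)}$ samples.

The paper is theoretical and reports no experiments. The metric is a real assumption, and Proposition 1 shows that it cannot simply be dropped. Theorem 2 concerns the ISR-Grad constraint and is not a lower bound for all learners. The absolute constants are large and have not been optimized.

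## 2 Related Work

**Environment Complexity.** For linear mixing, Chen et al. (2022) use $O(\log d_s)$ environments with randomly perturbed covariances, and also give a constant-environment method. We borrow their smoothed viewpoint. Wang et al. (2022) introduce ISR-Mean and ISR-Cov, and Wang et al. (2023) extend ISR to several classes and to regression.

**Nonlinear Identifiability.** For general mixing, Kong et al. (2022) and Li et al. (2023) use $2d_s+1$ and $d_s+1$ environments. Montagna and Locatello (2026) need three when the mixing is triangular. Orthogonal Jacobians are studied by Gresele et al. (2021), Buchholz et al. (2022) and Simon et al. (2026). The closest assumption to ours is the content–style orthogonality of Timilsina et al. (2026). These works address identifiability. To our knowledge, none determines how stability scales jointly with the dimension and the number of environments.

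**Domain Gradients.** CrossGrad (Shankar et al., 2018) augments data along the gradient of a domain classifier, and Ross et al. (2020) penalize inner products of input gradients. Our constraint is essentially an infinitesimal CrossGrad. Our contribution is its analysis.

**Lie Brackets.** It is classical that a few vector fields can control all directions through their brackets (Chow, 1939; Hörmander, 1967), that generic pairs do so (Lobry, 1972), and that this gives Poincaré inequalities (Jerison, 1986). That theory works in fixed dimension, whereas we need the growth of the constants with the dimension. Our proof combines tree expansions (Butcher, 1963), adaptive Gaussian conditioning (Bolthausen, 2014) and a singular-value argument adapted from Sankar et al. (2006). The sharpness proof is a quantitative, finite-order version of the Frobenius integrability argument.

## 3 Problem Setup

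**Notations.** All functions are smooth and all densities are positive. $\|D^iF\|$ is the operator norm of the $i$-th derivative as a multilinear map, and $D_s$ differentiates in the spurious features only. $C$ denotes absolute constants. For $2\le E\le d_s$, put
$$r=1+\Big\lceil\log_2\frac{\log d_s}{\log E}\Big\rceil,\qquad k=2^r,\qquad J=r(r+1).$$
Then $d_s^2\le E^k<d_s^4$.

**Data Model.** We keep the causal graph of Rosenfeld et al. (2021). In environment $e\in[E]$, the label $y\in\{\pm1\}$ equals $1$ with probability $\eta\in(0,1)$. Given $y$, the features $z_c\sim p^c_y$ in $\mathbb R^{d_c}$ and $z_s\sim p^s_{e,y}$ in $\mathbb R^{d_s}$ are independent. The learner observes $(x,y,e)$, where
$$x=f(z),\qquad z=(z_c,z_s)\in\mathbb R^d,$$
and $f$ is an unknown smooth embedding into a Euclidean space. We identify a function $h$ of $x$ with $h\circ f$. We write $\mathbb P_1,\mathbb E_1$ for the law and expectation in environment 1.

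**Assumption 1 (Local metric).** The learner knows a matrix field
$$G(x)=Df(z)\begin{bmatrix}K_c(z)&0\\0&K(z)\end{bmatrix}Df(z)^\top,\qquad K_c\succeq0,\quad K\succ0.$$
It does not know the factors. Both blocks may depend on all of $z$.

There are three natural sources of $G$.

- *Linear mixing.* The within-class covariance of $x$ has this form.
- *Orthogonal mixing.* If $(\partial f/\partial z_c)^\top(\partial f/\partial z_s)=0$, take the orthogonal projector onto the tangent space of the data. For full-dimensional data this is $G=I$. Examples are images in which each pixel depends locally on only one block, and $x=\mathrm{shape}(z_c)\otimes\mathrm{color}(z_s)$ with unit-norm color.
- *Arbitrary mixing with unlabeled motion.* If the two blocks diffuse with uncorrelated increments, the infinitesimal covariance of $x$ has this form (cf. Singer and Coifman, 2008).

**Assumption 2 (Smoothed environments).** For $e\ge2$,
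$$p^s_{e,y}(s)\propto p^s_{1,y}(s)\,e^{\tau\varphi_{e,y}(s)},\qquad \varphi_{e,y}(s)=\bar\varphi_{e,y}(s)+g_{e,y}^\top s+\tfrac12s^\top\Gamma_{e,y}s .$$
The mixing $f$, the field $G$, environment 1 and the shifts $\bar\varphi_{e,y}$ are fixed first. Then $g_{e,y}\sim\mathcal N(0,I/d_s)$ and GOE matrices $\Gamma_{e,y}$ are drawn independently. The GOE entries have variance $1/d_s$ off the diagonal and $2/d_s$ on it.

**Assumption 3 (Regularity).** For some $L\ge1$:

1. $p^s_{1,y}$ has mean of norm at most $1$, and $d_sI\preceq-\nabla^2\log p^s_{1,y}\preceq Ld_sI$.
2. $K\succeq I/L$, and $\|D_s^iK\|\le L$ for $0\le i\le J$.
3. $|\nabla\bar\varphi_{e,y}(0)|\le L$, $\|D^i\bar\varphi_{e,y}\|\le L$ for $2\le i\le J+1$, and $0<\tau\le d_s/(8L)$.

The scaling makes $|z_s|$ of order one, and the random perturbation has relative size about $1/L$. If environment 1 is Gaussian and the $\bar\varphi_{e,y}$ are quadratic, all environments are Gaussian. A perturbed density fails to be normalizable with exponentially small probability, which is included in the failure probabilities below.

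**Optimal Invariant Predictors.** We use the logistic risk $\mathcal R$. The optimal invariant predictor is
$$h^*=\log\frac{\eta\,p^c_{+}(z_c)}{(1-\eta)\,p^c_{-}(z_c)},$$
and its risk $\mathcal R^*$ is the same in every environment. We measure the dependence of $h$ on spurious features by
$$\mathrm{Dep}(h)=\big(\mathbb E_1\operatorname{Var}(h\mid z_c,y)\big)^{1/2}.$$
A *$\chi$-bounded test environment* is a law $\mathbb P'$ with the same distribution of $(y,z_c)$ and with $\|d\mathbb P'/d\mathbb P_1\|_{L^2(\mathbb P_1)}\le\chi$. For example, flipping Gaussian spurious means of bounded Mahalanobis length gives $\chi=O(1)$. The loss is 1-Lipschitz, so comparing $h$ with $\mathbb E_1[h\mid z_c,y]$ and using Cauchy–Schwarz gives
$$|\mathcal R'(h)-\mathcal R^1(h)|\le(1+\chi)\,\mathrm{Dep}(h).\tag{1}$$

**Environment Complexity.** Without $G$, linearly many environments are necessary. The proof is an elementary measure-preserving construction in the spirit of Hyvärinen and Pajunen (1999).

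**Proposition 1.** *Under Assumption 2, let $E\le d_s/2$, $p^c_+\ne p^c_-$ and $p^s_{1,+}\ne p^s_{1,-}$. For almost every perturbation for which the model is defined, another smooth embedding gives the same training distributions and a different optimal invariant predictor.*

## 4 Nonlinear Invariant-Feature Recovery

### 4.1 ISR-Grad

> **Algorithm 1: ISR-Grad**
>
> **Input:** data of all training environments, the field $G$, a function class $\mathcal H$, a tolerance $\rho$.
>
> **I.** For each $e\ge2$ and $y$, fit $\hat u_{e,y}\in\mathcal H$ by logistic regression of environment $e$ against environment 1 within class $y$.
>
> **II.** Form the vector fields $G\nabla\hat u_{e,y}$.
>
> **III.** Keep the $h\in\mathcal H$ for which the empirical version of (2), with $\hat u$ in place of $u$, is at most $\rho$.
>
> **IV.** Among them, return a minimizer $\hat h$ of the empirical risk in environment 1.

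**I. Fit Domain Classifiers.** The target is the log-ratio $u_{e,y}$ of the two class-conditional densities of $x$. The Jacobian of $f$ and the density of $z_c$ cancel, so $u_{e,y}=\tau\varphi_{e,y}(z_s)+\text{const}$.

**II. Form Spurious Directions.** By Assumption 1,
$$\nabla h^\top G\,\nabla u_{e,y}=\tau\,(\nabla_sh)^\top K\,\nabla\varphi_{e,y}.$$
Hence moving along $G\nabla u_{e,y}$ changes only $z_s$.

**III. Constrain the Predictor.** Define
$$\mathrm{Pen}(h)=\max_{e\ge2}\Big(\mathbb E_1\big(\nabla h^\top G\,\nabla u_{e,y}\big)^2\Big)^{1/2}.\tag{2}$$
Every function of $z_c$, including $h^*$, has zero penalty.

**IV. Train the Classifier.** The penalty is a seminorm. If $\mathcal H$ is convex, as for a last layer or a kernel model, steps I and IV are convex programs.

**ISR as the Linear Case.** Let $x\mid y,e\sim\mathcal N(ym_e,\Sigma_e)$, $G=\Sigma_1$ and $h=w^\top x$. Then
$$\nabla u_{e,y}=(\Sigma_1^{-1}-\Sigma_e^{-1})x+y(\Sigma_e^{-1}m_e-\Sigma_1^{-1}m_1).$$
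So $\mathrm{Pen}(h)=0$ exactly when $(\Sigma_e-\Sigma_1)w=0$ and $w^\top(m_e-m_1)=0$ for all $e$. These are the conditions of ISR-Cov and ISR-Mean.

**Geometric Interpretation.** At each point, the constraint sees only about $E$ of the $d_s$ spurious directions. However, a function that is constant along two vector fields is also constant along their Lie bracket. Bracketing all known fields with each other roughly squares their number, so about $r$ rounds give $d_s$ directions. Each round differentiates the constraint once. The data have width $d_s^{-1/2}$ in each direction, so a derivative amplifies errors by $\sqrt{d_s}$. The next two theorems make this count rigorous.

### 4.2 The Stability Law

Call $h$ *$B$-smooth* if $\max_{1\le i\le J+1}\|D_s^ih\|$ has $L^4(\mathbb P_1)$ norm at most $B$. From now on, $E_0\le E\le d_s$, where $E_0$ is a sufficiently large absolute constant. All proofs are in Appendix A.

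**Theorem 1 (Stability).** *Under Assumptions 1–3, with probability at least $1-e^{-d_s/5}$ over the perturbations, for every $B$ and every $B$-smooth $h$,*
$$\mathrm{Dep}(h)\ \le\ L^{Ck}\,d_s^{\,r/2+C}\,B^{\frac1{r+1}}\Big(\frac{\mathrm{Pen}(h)}{\tau}\Big)^{\frac r{r+1}}+\ B\,e^{-d_s/8}.$$

The predictor may depend on the environments, and there is no bound on the number of parameters of $h$ or $f$. Note that $L^k\le d_s^{4\log L/\log E}$. So for $L\le\mathrm{poly}(E)$ and $B\le\mathrm{poly}(d_s)$, accuracy $\mathrm{Pen}(h)/\tau\le d_s^{-r/2-O(1)}$ makes $\mathrm{Dep}(h)$ polynomially small. By (1), the training risk then certifies the test risk.

The exponent $r/2$ cannot be improved, even when the mixing is the identity.

**Theorem 2 (Sharpness).** *Let $f=\mathrm{id}$, $G=I$, $\bar\varphi_{e,y}=0$, $\tau\le d_s/8$, and $p^s_{1,y}=\mathcal N(y\mu,I/d_s)$ with $|\mu|=d_s^{-1/2}$, so that the assumptions hold with $L=1$. Let $h_{\rm ERM}=h^*+2d_s\,\mu^\top z_s$ be the risk minimizer of environment 1. With probability at least $1-2d_s^{-1/4}$, there is a $d_s$-smooth $h$ with*
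$$\frac{\mathrm{Pen}(h)}\tau\le d_s^{-r/2+C},\qquad \|h-h_{\rm ERM}\|_{L^2(\mathbb P_1)}\le5d_s^{-1/4},\qquad \mathrm{Dep}(h)\ge1 .$$

Together, the theorems show that inverse-polynomial accuracy certifies invariance throughout this model class if and only if $E=d_s^{\Omega(1)}$.

### 4.3 Finite Samples

**Assumption 4 (Estimation).** There are $B,P,\chi\ge1$ such that:

1. $\eta=1/2$, $\|K_c\|\le L$, and $p^c_y$ satisfies Assumption 3.1 with $d_c$ in place of $d_s$.
2. The training environments overlap: $\mathbb E_1[e^{2|u_{e,y}|}\mid y]\le\chi^2$.
3. $\mathcal H=\{F_\theta\}$ is indexed by a compact subset of the unit ball of $\mathbb R^P$, and contains $h^*$ and all $u_{e,y}$. In latent coordinates,
$$\|D^iF_\theta\|\le B(1+|z|)^2\quad(0\le i\le J+1),\qquad \|D^i(F_\theta-F_{\theta'})\|\le B(1+|z|)^2|\theta-\theta'|\quad(i=0,1).$$

**Theorem 3 (ISR-Grad).** *Work on the event of Theorem 1, and suppose Assumption 4 holds. Put $Q=2d^{\,r}L^kBP\chi/\min(\tau,1)$ and let $\varepsilon\in(0,1)$. Run Algorithm 1 with $N\ge(Q/\varepsilon)^{C}$ samples per class and environment, and with $\rho=Q^{C'}N^{-1/64}$, for suitable absolute constants $C,C'$. With probability at least $0.99$, every $\chi$-bounded test environment satisfies*
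$$\mathcal R'(\hat h)\le\mathcal R^*+\varepsilon+C\chi Be^{-d_s/8}.$$

When $B,P,\chi,1/\tau$ and $1/\varepsilon$ are polynomial in $d$, this gives:

| Environments | Allowed $L$ | Samples |
|---|---|---|
| $E_0=O(1)$ | $\mathrm{polylog}(d)$ | $d^{O(\log\log d)}$ |
| $d_s^{\delta}$, for fixed $\delta\in(0,1)$ | $\mathrm{poly}(d)$ | $\mathrm{poly}(d)$ |

## 5 Conclusion

Given a local metric, the constant environment complexity of ISR survives nonlinear mixing and finite data, at a nearly polynomial cost in samples. We determined the accuracy that the invariance constraint needs, up to an additive constant in the exponent. Two questions remain open: whether another learner achieves polynomial sample complexity with $O(1)$ environments in this model, and when the metric can be learned from the environments themselves.

## References

- Arjovsky, Bottou, Gulrajani, Lopez-Paz (2019). Invariant risk minimization. arXiv:1907.02893.
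- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- Buchholz, Besserve, Schölkopf (2022). Function classes for identifiable nonlinear independent component analysis. *NeurIPS.*
- Butcher (1963). Coefficients for the study of Runge–Kutta integration processes. *J. Austral. Math. Soc.*
- Chen, Rosenfeld, Sellke, Ma, Risteski (2022). Iterative feature matching: Toward provable domain generalization with logarithmic environments. *NeurIPS.*
- Chow (1939). Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Math. Ann.*
- Gresele, von Kügelgen, Stimper, Schölkopf, Besserve (2021). Independent mechanism analysis, a new concept? *NeurIPS.*
- Hörmander (1967). Hypoelliptic second order differential equations. *Acta Math.*
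- Hyvärinen, Pajunen (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks.*
- Jerison (1986). The Poincaré inequality for vector fields satisfying Hörmander's condition. *Duke Math. J.*
- Kong et al. (2022). Partial disentanglement for domain adaptation. *ICML.*
- Li, Cai, Chen, Sun, Hao, Zhang (2023). Subspace identification for multi-source domain adaptation. arXiv:2310.04723.
- Lobry (1972). Une propriété générique des couples de champs de vecteurs. *Czechoslovak Math. J.*
- Montagna, Locatello (2026). Causal learning with the invariance principle. arXiv:2605.13589.
- Rosenfeld, Ravikumar, Risteski (2021). The risks of invariant risk minimization. *ICLR.*
- Ross, Pan, Celi, Doshi-Velez (2020). Ensembles of locally independent prediction models. *AAAI.*
- Sankar, Spielman, Teng (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*
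- Shankar et al. (2018). Generalizing across domains via cross-gradient training. *ICLR.*
- Simon, Frossard, De Vleeschouwer (2026). Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. arXiv:2606.21385.
- Singer, Coifman (2008). Non-linear independent component analysis with diffusion maps. *Appl. Comput. Harmon. Anal.*
- Timilsina, Nguyen, Shrestha, Fu (2026). Content-style identification via differential independence. arXiv:2605.17827.
- van der Vaart (1998). *Asymptotic Statistics.* Cambridge University Press.
- Wang, Si, Li, Zhao (2022). Provable domain generalization via invariant-feature subspace recovery. *ICML.*
- Wang, Balasubramaniam, Si, Li, Zhao (2023). Invariant-feature subspace recovery: A new class of provable domain generalization algorithms. arXiv:2311.00966.

## A Proof

### A.1 Preliminaries

Write $n=d_s$, $c=z_c$ and $s=z_s$. Derivatives in A.1–A.4 are taken in $s$. Since $E_0^k<n^4$, choosing $E_0$ large ensures $C^k\le n^{1/10}$ for each absolute constant $C$ that occurs. We write $a\lesssim b$ for $a\le n^CL^{Ck}b$.

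A density $e^{-V}$ with $\nabla^2V\succeq nI$ satisfies the Poincaré inequality $\operatorname{Var}F\le n^{-1}\mathbb E|\nabla F|^2$. Under it, a 1-Lipschitz function exceeds its mean by $a$ with probability at most $e^{-na^2/2}$ (Bakry et al., 2014). Hence $\mathbb P_1(|s|>3)\le e^{-n/2}$, and each fixed moment of $|s|$ is bounded by a constant.

Let $\Omega$ be the event that all $|g_{e,y}|$ and $\|\Gamma_{e,y}\|$ are at most $3$. Gaussian concentration gives $\Pr(\Omega^c)\le6ne^{-n/4}$. On $\Omega$, all environments are well defined, and
$$|\nabla\varphi_{e,y}|\le4L(1+|s|),\qquad\|D^i\varphi_{e,y}\|\le4L\quad(2\le i\le J+1).\tag{3}$$

Vector fields act by $VF=DF[V]$, and $[V,Z]F=V(ZF)-Z(VF)$. Put $X_{e,y}=K\nabla\varphi_{e,y}$. Then $\mathrm{Pen}(h)/\tau=\max_e\|X_{e,y}h\|_{L^2(\mathbb P_1)}$.

**Lemma 1.** *Let $Y$ be an $a\times b$ matrix with independent Gaussian entries of variance $1/n$ and arbitrary means. If $a\le n$ and $a-b+1\ge n/2$, then $\mathbb E\,\sigma_{\min}(Y)^{-n/4}\le C^n$.*

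*Proof.* For a unit vector $w$, the number $\delta_w=(w^\top(Y^\top Y)^{-1}w)^{-1/2}$ is the distance from $Yw$ to $Y(w^\perp)$. Given $Y$ on $w^\perp$, it is the norm of a shifted $\mathcal N(0,I/n)$ vector of dimension $a-b+1\in[n/2,n]$. Bounding the density by its maximum gives $\Pr(\delta_w\le x)\le(3x)^{n/2}$ for $x\le1/3$. So $\mathbb E\delta_w^{-n/4}\le2\cdot3^{n/4}$. Finally, $\sigma_{\min}(Y)^{-1}=\|(Y^\top Y)^{-1/2}\|\le2\max_w\delta_w^{-1}$, where $w$ runs over a $\frac12$-net of size at most $5^b$. ∎

**Lemma 2.** *Let $e^{-V}$ be a density on $\mathbb R^p$ with $\nabla^2V\preceq\lambda I$, where $\lambda\ge p$. For integers $0\le i\le a<b$,*
$$\mathbb E\|D^iF\|^2\le2^{ab/2}\lambda^a\,(\mathbb EF^2)^{1-a/b}\Big(\mathbb E\max_{j\le b}\|D^jF\|^2\Big)^{a/b}.$$

*Proof.* Assume $F\not\equiv0$ and that the last expectation is finite. Let $\mathcal A=\Delta-\nabla V\cdot\nabla$. For compactly supported $\phi$, integration by parts gives
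$$\mathbb E|\nabla\phi|^2=-\mathbb E\,\phi\mathcal A\phi,\qquad \mathbb E(\mathcal A\phi)^2=\mathbb E\|D^2\phi\|_{\rm F}^2+\mathbb E\,\nabla\phi^\top\nabla^2V\,\nabla\phi.$$
Thus $(\mathbb E|\nabla\phi|^2)^2\le\mathbb E\phi^2\,(\mathbb E\|D^2\phi\|_{\rm F}^2+\lambda\mathbb E|\nabla\phi|^2)$. By cutoffs, this extends to every $\phi$ for which these terms are finite.

Put $I_j=\lambda^{-j}\mathbb E\|D^jF\|_{\rm F}^2$. Apply the inequality to each entry of $D^jF$ and sum by Cauchy–Schwarz. This gives $I_{j+1}^2\le I_j(I_{j+1}+I_{j+2})$. So $T_j=\max_{l\le j}I_l$ satisfies $T_{j+1}^2\le2T_jT_{j+2}$, which says that $\log_2T_j+j^2/2$ is convex in $j$. Hence $T_a\le2^{ab/2}T_0^{1-a/b}T_b^{a/b}$. Conclude with $\|D^jF\|^2\le\|D^jF\|_{\rm F}^2\le p^j\|D^jF\|^2$. ∎

Fix $y$ and drop it from the notation. A *bracket of height* $0$ is a field $X_e$. A bracket of height $i+1$ is a field $[V,Z]$ with $V$ and $Z$ both of height $i$.

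**Lemma 3.** *On $\Omega$, at each $z$ with $|s|\le3$, every bracket $W$ of height $r$ satisfies*
$$|W|\lesssim1,\qquad|Wh|\lesssim\max_e\max_{j\le r}\|D^j(X_eh)\|.$$

*Proof.* Put $\|F\|_{(i)}=\sum_{j\le r-i}2^{-ij}\|D^jF(z)\|/j!$. The Leibniz rule and $(j+1)2^{-j}\le1$ give
$$\|VF\|_{(i+1)}\le2^i\|V\|_{(i)}\|F\|_{(i)}.$$
Let $a_i$ and $b_i$ be the maxima of $\|W\|_{(i)}$ and $\|Wh\|_{(i)}$ over brackets of height $i$. Then $a_{i+1}\le2^{i+1}a_i^2$ and $b_{i+1}\le2^{i+1}a_ib_i$. By (3), $a_0\le CL^2$. Induction gives $2^{i+2}a_i\le(4a_0)^{2^i}$. Therefore $a_r\le(CL^2)^k$ and $b_r\le(CL^2)^kb_0$. ∎

### A.2 The Brackets Span Stably

Let $m=\lceil n^{3/(2k)}\rceil\le2E^{3/4}$. Choose 16 disjoint groups of $m$ environments from $\{2,\dots,E\}$.

Within one group, call the fields $X_1,\dots,X_m$. Let $\mathcal W_0$ be the set of these symbols. Let $\mathcal W_{i+1}$ contain one formal bracket $[V,Z]$ for each unordered pair of distinct elements of $\mathcal W_i$. Since $\binom a2\ge a^2/4$ for $a\ge2$, we have $|\mathcal W_r|\ge(m/4)^k\ge n$. Keep exactly $n$ of these brackets.

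Expanding the commutators gives
$$W=\sum_{w\in[m]^k}c_{W,w}\,X_{w_1}\cdots X_{w_k}.$$
The vectors $c_W$ are nonzero, have integer entries and have pairwise disjoint supports. This follows by induction, because the support of $VZ-ZV$ is the disjoint union of $\mathrm{supp}(V)\times\mathrm{supp}(Z)$ and $\mathrm{supp}(Z)\times\mathrm{supp}(V)$.

Let $M(z)$ be the $16n\times n$ matrix whose rows are the vectors $W(z)^\top$, over all 16 groups.

**Lemma 4.** *There is a deterministic $\sigma_0\gtrsim1$ such that, for every fixed $z$ with $|s|\le3$,*
$$\Pr\big(\Omega,\ \sigma_{\min}(M(z))<\sigma_0\big)\le e^{-n}.$$

*Proof.* Steps 1–5 treat one group and one fixed unit vector $\xi$. Put $t=k/2$.

**Step 1: Normalization.** Write the given point as $(c,s_0)$, and let $K_0=K(c,s_0)$. Substitute $s=s_0+K_0^{1/2}s'$. Brackets are preserved by this change of variables. The fields become $\tilde K\nabla\tilde\varphi_j$, where $\tilde K=K_0^{-1/2}KK_0^{-1/2}$ satisfies $\tilde K(0)=I$. Singular values of $M$ change by a factor of at most $\sqrt L$, so we work in the new coordinates.

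The only random derivatives at the origin are $v_j=\nabla\tilde\varphi_j(0)$ and $S_j=\nabla^2\tilde\varphi_j(0)$. For a vector $a$ and a symmetric matrix $U$, the bound $|s_0|\le3$ gives
$$\operatorname{Var}\big(a^\top(g+\Gamma s_0)+\langle U,\Gamma\rangle\big)=\frac{|a|^2+2\|U+\mathrm{sym}(as_0^\top)\|_{\rm F}^2}n\ge\frac{|a|^2+2\|U\|_{\rm F}^2}{37n}.$$
Since $K_0\succeq I/L$, the covariance of $(v_j,S_j)$ dominates that of $\kappa(g,\Gamma)$, where $\kappa=1/(7L)$. After conditioning on an independent Gaussian remainder, we may therefore assume
$$v_j=\bar v_j+\kappa g_j',\qquad S_j=\bar S_j+\kappa\Gamma'_j.$$
Here $\bar v_j,\bar S_j$ are fixed, and the $g'_j,\Gamma'_j$ are independent copies of $g,\Gamma$. Let $A$ be the event that all $|v_j|\le16L^{3/2}$. By (3), $\Omega$ implies $A$.

**Step 2: Tree expansion.** The number $\xi^\top W(0)$ is obtained by applying $W$ to the linear function $\xi^\top s'$. By the Leibniz rule, each word $X_{w_1}\cdots X_{w_k}$ produces a sum of tensor contractions indexed by trees. Indeed, applying $X_j$ differentiates one existing tensor and joins it, through a new factor $\tilde K$, to a new leaf $\nabla\tilde\varphi_j$.

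At the origin, undifferentiated factors $\tilde K$ equal $I$, and we erase them. Two kinds of vertices remain.

- There are $k+1$ *marked* vertices. One is the leaf $\xi$. The others are tensors $D^i\tilde\varphi_j(0)$, of degree $i\ge1$.
- The *unmarked* vertices are tensors $D^i\tilde K(0)$ with $i\ge1$, of degree $i+2$.

So a vertex of degree 1 is $\xi$ or some $v_j$, a vertex of degree 2 is some $S_j$, and every vertex of higher degree is deterministic. Each word produces exactly one tree that is a path. Its value is
$$\pi_w=\xi^\top S_{w_k}\cdots S_{w_2}v_{w_1}.$$

A *branch* is any tree built from these vertex types with one dangling edge, which counts towards the degree of its root. Its value is a vector. Its *weight* is its number of marked vertices. The *path branches* of weight $l$ are the vectors $S_{j_l}\cdots S_{j_2}a$ with $a\in\{\xi,v_1,\dots,v_m\}$. Let $P_l$ be the matrix with these columns.

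A branch of weight $l$ has at most $l$ leaves, and so at most $2l$ vertices. It is specified by a plane rooted tree (at most $4^{2l}$ choices), the marks ($2^{2l}$), the outgoing slot of each tensor ($2^{2l}$ in total) and the labels ($(m+1)^l$). The number of branches of weight at most $t$ is therefore at most
$$t\,(256(m+1))^t\le C^kn^{3/4}\le n/2.\tag{4}$$

**Step 3: Order of exposure.** Let $\mathcal U_l$ consist of all branches of weight less than $l$, together with the non-path branches of weight $l$. Note that $\mathcal U_1$ is empty. Let $\Pi_l$ project onto the orthogonal complement of $\mathrm{span}\,\mathcal U_l$, and let
$$\mathcal F_l=\sigma\big(v_j,\ S_ja:\ j\le m,\ a\in\mathcal U_l\big).$$
Every branch of weight at most $l$ is $\mathcal F_l$-measurable, by induction on its size. So is every non-path branch of weight $l+1$. Indeed, either its root is deterministic and its children have weight at most $l$, or it equals $S_ja$ for a non-path branch $a$ of weight $l$. Thus all of $\mathcal U_{l+1}$ is $\mathcal F_l$-measurable.

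Each stage therefore reveals the matrices only on vectors that are already known. For a GOE matrix and a fixed subspace, the action on that subspace is independent of the compression to its orthogonal complement. By induction on $l$:

> Given $\mathcal F_l$, the matrices $\Pi_l\Gamma'_j\Pi_l$ are independent GOE matrices on the range of $\Pi_l$, with the original entry variances. The matrices $S_j-\kappa\Pi_l\Gamma'_j\Pi_l$ are $\mathcal F_l$-measurable.

**Step 4: Path branches are well conditioned.** Put $\alpha_l=\sigma_{\min}(\Pi_lP_l)$, which is $\mathcal F_l$-measurable.

First take $l=1$. Let $V=[v_1,\dots,v_m]$ and $\gamma=\sigma_{\min}((I-\xi\xi^\top)V)\le\|V\|$. For $b=a_0\xi+Va$, we have $|a|\le|b|/\gamma$ and $|a_0|\le|b|+\|V\||a|$. Hence $\alpha_1\ge\gamma/(1+2\|V\|)$. By Lemma 1,
$$\mathbb E\big[\alpha_1^{-n/4}1_A\big]\le(C\sqrt m\,L^{5/2})^{n/4}.$$

Now let $l<t$, and suppose $\alpha_l>0$. Factor $\Pi_lP_l=OR$, where $O$ has orthonormal columns and $R$ is square with $\sigma_{\min}(R)=\alpha_l$. The columns of $O$ lie in the range of $\Pi_l$ and are orthogonal to the range of $\Pi_{l+1}$. By Step 3, given $\mathcal F_l$, the blocks $\Pi_{l+1}\Gamma'_jO$ have independent $\mathcal N(0,1/n)$ entries in an orthonormal basis of the latter range. Therefore
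$$\Pi_{l+1}P_{l+1}=\big[\Pi_{l+1}S_jP_l\big]_{j\le m}=\kappa\,Y\,(I_m\otimes R),$$
where $Y$ has independent Gaussian entries of variance $1/n$ and $\mathcal F_l$-measurable means. By (4), Lemma 1 applies to $Y$. Since $\alpha_{l+1}\ge\kappa\,\sigma_{\min}(Y)\,\alpha_l$, taking conditional expectations in turn gives
$$\mathbb E\big[\alpha_t^{-n/4}1_A\big]\le H_1^{n/4},\qquad H_1\lesssim1.\tag{5}$$

**Step 5: Cutting at the middle.** Each tree in the expansion of $\xi^\top W(0)$ has weight $2t+1$. It has a centroid, that is, a vertex whose removal leaves branches of weight at most $t$. The centroid is not a leaf.

- If the centroid has degree at least 3, it is deterministic. The value of the tree is then $\mathcal F_t$-measurable.
- If it has degree 2, the value is $a^\top S_jb$, with $a$ and $b$ of weight exactly $t$. Unless the tree is a path, one of $a,b$ belongs to $\mathcal U_t$. The value is again $\mathcal F_t$-measurable.

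Consequently,
$$\xi^\top W(0)=\sum_wc_{W,w}\,\pi_w+(\mathcal F_t\text{-measurable}).$$

Cutting each path at its middle vertex identifies the $\pi_w$ with distinct off-diagonal entries, up to symmetry, of the matrices $P_t^\top S_jP_t$. Factor $\Pi_tP_t=OR$ as before. Given $\mathcal F_t$, the random part of $P_t^\top S_jP_t$ is $\kappa R^\top(O^\top\Gamma'_jO)R$. For symmetric $U$, we have $\|RUR^\top\|_{\rm F}\ge\alpha_t^2\|U\|_{\rm F}$. So $(\pi_w)_w$ is conditionally Gaussian with covariance at least $(\kappa^2\alpha_t^4/n)I$.

The vectors $c_W$ are orthogonal and have norm at least 1. Hence the same covariance bound holds for $\zeta=(\xi^\top W(0))_W\in\mathbb R^n$. Lemma 1 with one column, followed by Jensen's inequality, gives
$$\mathbb E\big[|\zeta|^{-n/8}\mid\mathcal F_t\big]\le(C/\kappa)^{n/8}\,\alpha_t^{-n/4}.$$
By (5) and Markov's inequality, there is $H\lesssim1$ such that
$$\Pr(A,\ |\zeta|\le\sigma)\le(H\sigma)^{n/8}\qquad\text{for all }\sigma>0.$$
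This bound is uniform in the remainder on which we conditioned in Step 1.

**Step 6: All directions.** The 16 groups are independent, so $\Pr(\Omega,\ |M\xi|\le\sigma)\le(H\sigma)^{2n}$. By Lemma 3, we may enlarge $H\ge1$ so that $\|M\|\le H$ on $\Omega$. For $\sigma\le1$, the unit sphere has a $\sigma/(2H)$-net with at most $(5H/\sigma)^n$ points. Hence
$$\Pr\big(\Omega,\ \sigma_{\min}(M)\le\sigma/2\big)\le(5H^3\sigma)^n.$$
Take $\sigma=1/(15H^3)$. ∎

### A.3 Proof of Theorem 1

Call $(z,y)$ *good* if $|s|\le3$ and the matrix $M(z)$ of class $y$ satisfies $\sigma_{\min}(M(z))\ge\sigma_0$. The law $\mathbb P_1$ does not depend on the perturbations. So Lemma 4, Fubini's theorem and Markov's inequality show that, with probability at least
$$1-6ne^{-n/4}-e^{-n/2}\ge1-e^{-n/5},$$
the event $\Omega$ holds and $\mathbb P_1(\text{not good})\le2e^{-n/2}$. This event does not involve $h$. Assume it holds.

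The entries of $M\nabla_sh$ are the numbers $Wh$. At good points, Lemma 3 therefore gives
$$|\nabla_sh|^2\lesssim\sum_e\sum_{i\le r}\|D^i(X_{e,y}h)\|^2.\tag{6}$$

Fix $e$ and put $F=X_{e,y}h$. By the Leibniz rule and (3),
$$\max_{j\le J}\|D^jF\|\le3^J\cdot4L^2(1+|s|)\max_{1\le i\le J+1}\|D^ih\|.$$
By Cauchy–Schwarz, the left side has second moment at most $C9^JL^4B^2$.

For each $(c,y)$, apply Lemma 2 with $\lambda=Ln$, $a=r$ and $b=J$. Then average over $(c,y)$ by Hölder's inequality. Since $rJ\le Ck$, for $i\le r$ we get
$$\mathbb E_1\|D^iF\|^2\lesssim n^r\,B^{\frac2{r+1}}\big(\mathrm{Pen}(h)/\tau\big)^{\frac{2r}{r+1}}.$$
By (6), the same bound holds for $\mathbb E_1[|\nabla_sh|^21_{\rm good}]$. By Cauchy–Schwarz, the remaining points contribute at most $\sqrt2B^2e^{-n/4}$. The Poincaré inequality gives $\mathrm{Dep}(h)^2\le n^{-1}\mathbb E_1|\nabla_sh|^2$, which proves the theorem. ∎

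### A.4 Proof of Theorem 2

Let $C_1$ be a large absolute integer. If $r\le C_1$, take $h=h_{\rm ERM}$. It has $\mathrm{Dep}(h)=2$, and $\mathrm{Pen}(h)/\tau\le C\sqrt n$ on $\Omega$.

Otherwise put $q=r-C_1$ and $\ell=2^q$. In this proof, $m=2(E-1)$, and $X_j=g_j+\Gamma_js$ runs over the fields of both classes. Since $E^\ell\le n^{4\cdot2^{-C_1}}$, we can choose $C_1$ so that each factor $(Cm)^{C\ell}$ below is at most $n^{1/4}$.

**Step 1: Short brackets are independent.** For a word $w$ of length $i$, put $v_w=\Gamma_{w_i}\cdots\Gamma_{w_2}g_{w_1}$. Let $\mathcal K_l$ be the span of the $v_w$ with $|w|\le l$. Let $O_l$ be an orthonormal basis of $\mathcal K_l\ominus\mathcal K_{l-1}$.

Condition on the $g_j$ and on the action of the $\Gamma_j$ on $\mathcal K_{l-1}$. As in A.2, the projection of $[\Gamma_1O_l,\dots,\Gamma_mO_l]$ onto $\mathcal K_l^\perp$ has independent $\mathcal N(0,1/n)$ entries. Apply Lemma 1 and Markov's inequality. With probability at least $1-e^{-n/5}$, the event $\Omega$ holds, and these matrices (for $l<\ell$) and $[g_1,\dots,g_m]$ all have least singular value at least $1/C$.

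On this event, the $v_w$ with $|w|\le\ell$ are linearly independent. Moreover, each $v\in\mathcal K_{l+1}$ can be written as $v=a_0+\sum_j\Gamma_ja_j$, with all $a_j\in\mathcal K_l$ and $\sum_{j\ge0}|a_j|\le C\sqrt m\,|v|$. By induction,
$$\sum_{|w|\le l}|c_w|\le(C\sqrt m)^l\,\Big|\sum_{|w|\le l}c_wv_w\Big|\qquad(l\le\ell).$$

Let $\mathcal L_l$ be the span of the iterated brackets of at most $l$ fields. Expand $W\in\mathcal L_l$ in words and apply it to the identity map. This gives
$$W(s)=\sum_wc_w\big(v_w+\Gamma_{w_{|w|}}\cdots\Gamma_{w_1}s\big).$$
So $\|DW\|\le(C\sqrt m)^l|W(0)|$. Hence $\mathcal L_l$ has a basis of at most $2m^l$ fields
$$W_a=e_a+M_as,\qquad e_a\text{ orthonormal},\qquad\|M_a\|\le(C\sqrt m)^l.\tag{7}$$

**Step 2: Successive corrections.** For a polynomial $p$, let $\|p\|_*$ be the infimum of $\sum_i|b_i|$ over all ways of writing $p=\sum_ib_ip_i$, with each $p_i$ a product of unit linear forms. This norm does not increase when we take a homogeneous part or compose with a linear contraction. For an affine field $W$,
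$$\|Wp\|_*\le\deg p\,\big(|W(0)|+\|DW\|\big)\|p\|_*.$$

Let $\xi$ be the projection of the unit vector $\sqrt n\mu$ onto $\mathcal K_\ell^\perp$, and put $p_0=\xi^\top s$. For $0\le j\le q$, we construct a polynomial $p_j$ of degree at most $j+1$ such that $p_j-p_0=O(|s|^2)$ and
$$Wp_j=O(|s|^{j+1})\ \text{ at the origin, for all }W\in\mathcal L_{\ell/2^j}.\tag{8}$$
For $j=0$ this holds because $W(0)\in\mathcal K_\ell$.

Given $p_j$ with $j<q$, take the basis (7) for $l=\ell/2^{j+1}$. Let $\omega_a$ be the homogeneous part of degree $j+1$ of $W_ap_j$, and let $\partial_a$ differentiate along $e_a$. The part of degree $j$ of $[W_a,W_b]p_j$ is $\partial_a\omega_b-\partial_b\omega_a$. It vanishes by (8), because $[W_a,W_b]\in\mathcal L_{2l}$.

Let $\Pi$ project onto the span of the $e_a$, and write $s_x=s-(1-x)\Pi s$. Define the homogeneous polynomial of degree $j+2$
$$\phi(s)=\sum_a(e_a^\top s)\int_0^1\omega_a(s_x)\,dx .$$
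The symmetry $\partial_a\omega_b=\partial_b\omega_a$ gives
$$\partial_b\phi=\int_0^1\frac d{dx}\big[x\,\omega_b(s_x)\big]\,dx=\omega_b.$$
So $W_b\phi=\omega_b+O(|s|^{j+2})$, and $p_{j+1}=p_j-\phi$ satisfies (8). Also $\|\phi\|_*\le\sum_a\|\omega_a\|_*$, so $\|p_{j+1}\|_*\le(j+1)(Cm)^{2l}\|p_j\|_*$. Multiplying these bounds gives $\|p_q\|_*\le(Cm)^{C\ell}$.

**Step 3: Estimates.** Each $X_jp_q$ has degree at most $q+1$. By (8), it is homogeneous of degree $q+1$. By Hölder's inequality, a product of $i$ unit linear forms has $L^4(\mathbb P_1)$ norm at most $(16i/n)^{i/2}$. Therefore $p_q$ is $n^{1/4}$-smooth, and for each class,
$$\|X_jp_q\|_{L^2}\le n^{1/4-(q+1)/2},\qquad\|p_q-p_0\|_{L^2}\le n^{-3/4}.$$

The law of $\mathcal K_\ell$ is rotation invariant, and its dimension is at most $n^{1/4}$. So $\mathbb E|\xi-\sqrt n\mu|^2\le n^{-3/4}$. By Markov's inequality, $|\xi-\sqrt n\mu|\le n^{-1/4}$ with probability at least $1-n^{-1/4}$.

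Set $h=h^*+2\sqrt n\,p_q$. It is $n$-smooth, $\mathrm{Pen}(h)/\tau\le2n^{1/4-q/2}$, and
$$\|h-h_{\rm ERM}\|_{L^2}\le(2+2\sqrt2)\,n^{-1/4}.$$
Since $\mathrm{Dep}(h_{\rm ERM})=2$, we also get $\mathrm{Dep}(h)\ge1$. ∎

### A.5 Proof of Theorem 3

Here derivatives are taken in $z$, and $\lesssim$ hides factors $Q^C$.

**Uniform convergence.** Consider the label losses, the domain losses and the functions $(\nabla F_\theta^\top G\,\nabla F_{\theta'})^2$. Each family is bounded by, and Lipschitz in its parameters with constant, $CL^2B^4(1+|z|)^8$. Under $\mathbb P_1$, this envelope has $L^2$ norm $\lesssim1$. The same holds in the other training environments, by Assumption 4.2 and Cauchy–Schwarz.

For such a family, the expected largest deviation of an empirical mean from its expectation is at most $C\sqrt{P/N}$ times the $L^2$ norm of the envelope (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Apply Markov's inequality and a union bound over $O(E)$ families. With probability at least $0.99$, all deviations are at most $\nu=Q^CN^{-1/2}\le1$.

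**Domain gradients.** Fix $e$ and $y$. Put $u=u_{e,y}$ and $\Delta=\hat u_{e,y}-u$, and take expectations in class $y$ of environment 1. The excess logistic risk of $\hat u_{e,y}$, under the equal mixture of the two environments, is at most $2\nu$. With $\varsigma$ the sigmoid, its integrand is
$$\int_0^\Delta(\Delta-a)\,\varsigma'(u+a)\,da\ \ge\ C^{-1}e^{-|u|}\min(1,\Delta^2).$$
Cauchy–Schwarz and Assumption 4.2 give $\mathbb E\min(1,|\Delta|)\lesssim\nu^{1/2}$. Since $\Delta^2\le\min(1,|\Delta|)^{1/2}(1+\Delta^2)$, Cauchy–Schwarz again gives $\mathbb E\Delta^2\lesssim\nu^{1/4}$.

Lemma 2 on $\mathbb R^d$, with $\lambda=Ld$, $a=1$ and $b=2$, now gives $\mathbb E|\nabla\Delta|^2\lesssim\nu^{1/8}$. So for every $h\in\mathcal H$, replacing $u$ by $\hat u_{e,y}$ changes the integrand of (2), before squaring, by a term whose mean square is at most
$$L^2\,\mathbb E|\nabla h|^2|\nabla\Delta|^2\le L^2\big(\mathbb E|\nabla\Delta|^2\big)^{1/2}\big(\mathbb E|\nabla h|^4|\nabla\Delta|^2\big)^{1/2}\lesssim\nu^{1/16}.$$
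Hence the empirical and true penalties differ by at most $\rho=Q^{C'}N^{-1/64}$, uniformly over $\mathcal H$.

**Test risk.** It follows that $h^*$ is feasible. So $\mathcal R^1(\hat h)\le\mathcal R^*+2\nu$ and $\mathrm{Pen}(\hat h)\le2\rho$. Every member of $\mathcal H$ is $CB$-smooth. For $\rho\le1$, Theorem 1 and (1) give
$$\mathcal R'(\hat h)\le\mathcal R^*+2\nu+Q^C\rho^{1/2}+C\chi Be^{-n/8}.$$
For $N\ge(Q/\varepsilon)^C$ with $C$ large enough, the two middle terms sum to at most $\varepsilon$. ∎

### A.6 Proof of Proposition 1

Put $b=\log(p^s_{1,+}/p^s_{1,-})$. Choose a point at which $\nabla h^*\ne0$ and $\nabla b\ne0$. At this point, the $2E-2$ vectors $\nabla\varphi_{e,y}$ are independent nondegenerate Gaussians. Almost surely, they and $\nabla b$ are linearly independent.

So the $2E$ functions $\varphi_{e,y}$, $h^*+b$ and $a:=h^*$ have independent differentials there. Since $2E<d$, they extend to a local chart with at least one further coordinate $a'$.

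Let $\varrho$ be the density, in this chart, of class $-1$ in environment 1. For a nonzero bump function $\psi$ supported in the chart, put
$$V=\varrho^{-1}\big(\partial_{a'}\psi\;\partial_a-\partial_a\psi\;\partial_{a'}\big).$$
Then $\operatorname{div}(\varrho V)=0$, and $V$ annihilates $h^*+b$ and every $\varphi_{e,y}$. Each class-conditional training density equals $\varrho$ times a function of these quantities. Hence the flow $T_t$ of $V$ preserves every training distribution.

However, $Vh^*=\partial_{a'}\psi/\varrho$ is not identically zero, so $h^*\circ T_t^{-1}\ne h^*$ for some $t$. The embeddings $f$ and $f\circ T_t$ generate the same training data and have different optimal invariant predictors. ∎
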